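# Half a Bit per Dimension: The Limit of Unbiased Log Probability Estimation with Gaussian Encoders and Bernoulli Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

SUMO debiases importance-weighted estimates of the log marginal probability and trains an encoder to keep their variance small. We determine how small the variance-compute product can be when the estimator, encoder and decoder are all chosen optimally. Our models have a $k$-dimensional standard Gaussian prior, a Gaussian encoder, and a factorized Bernoulli decoder with subquadratic logits, such as any tanh or ReLU network. Estimators evaluate the decoder only at encoder samples, and variance is measured uniformly over bounded local changes to the decoder.

In this setting there is a sharp threshold at half a bit of mutual information per latent dimension. Above it the product is exponential in $k$, and we find the exact exponent. For fitting a low-temperature target with $2^n$ isolated modes, the optimal product is $\Theta(\sqrt n)$ when $k\ge 2n$ and exponential in $n$ when $k\le(2-\varepsilon)n$. Every positive distribution on $d$ bits can be fit within one nat of reverse KL using $2d+2$ latent dimensions, at product $O(\sqrt d)$.

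## 1 Introduction

Latent variable models can represent strongly dependent outputs while generating all of them in a single parallel pass. This makes them attractive as approximate posteriors and as stochastic policies. In both roles the objective rewards entropy, so the training procedure needs the log marginal probability of the model's own samples.

Variational lower bounds are unsafe here, because the optimizer can profit from making them loose. Luo et al. (2020) therefore proposed SUMO, which applies Russian roulette to the sequence of importance-weighted bounds. They tune the truncation law for the variance-compute product and train a Gaussian encoder to reduce the variance, which they could not show to be finite. Multilevel estimators have since achieved finite variance and finite cost under moment assumptions on the importance weights (Ishikawa & Goda, 2021; Shi & Cornish, 2021).

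These analyses take the model as given. When a policy is learned, however, the decoder is also a design choice, and many decoders produce the same distribution. The limit of the approach is therefore a joint optimization problem: how expressive can a model be if some encoder and some unbiased estimator are to evaluate it cheaply?

In this work we answer that question for the model class of SUMO's density modeling and combinatorial optimization experiments, namely Gaussian priors and encoders with Bernoulli outputs. We allow any decoder with subquadratic logits and any estimator that evaluates it only at encoder samples. Section 2 defines the product precisely.

- **A lower bound.** Beyond half a bit of mutual information per latent dimension, every such estimator has an exponential product (Theorem 1).
- **A matching construction.** One-hidden-layer tanh decoders attain both the threshold and the exponent (Theorem 3).
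- **A square-root law.** For low-temperature targets with isolated modes, the optimal product below the threshold is of the order of the square root of the entropy. Further latent dimensions do not reduce this order (Theorem 6).

We also give the threshold when only a moment of order $\alpha\in(1,2)$ is required. Finally, we show that both barriers can disappear when the prior is mixed into the encoder.

## 2 Preliminaries

### 2.1 Models

Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. We use the same symbol for a density and its measure. A *model* consists of a decoder and an encoder.

Given $z\sim\varphi$, the decoder draws the bits of $x\in\{0,1\}^d$ independently with logits $f_1(z),\dots,f_d(z)$. The logits are measurable and locally bounded, and they satisfy
$$|f_i(z)|=o(\|z\|^2)\qquad\text{as }\|z\|\to\infty. \tag{1}$$
Every Lipschitz network qualifies. The encoder is $q_x=\mathcal N(m_x,\Sigma_x)$, where the mean and the positive definite covariance may depend on $x$ arbitrarily.

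We write $p(x)$ for the marginal, $\ell(x)=-\log p(x)$, and $\pi_x$ for the posterior. The importance weight is $w=p(x|z)\varphi(z)/q_x(z)$. The mutual information $I=I(x;z)=H(x)-H(x|z)$ is taken under the model. Logarithms are natural.

### 2.2 Estimators and the variance-compute product

Fix $x$ and put $L(z)=p(x|z)$. An *estimator* draws $z_1,z_2,\ldots$ independently from $q_x$ and observes $L$, together with any derivatives that exist, at those points. It may use extra randomness. At a stopping time $N$ it returns a number $T$. SUMO and its multilevel successors have this form.

We let the estimator be designed with full knowledge of the model. Some requirement is then needed to stop it from simply returning the constant $\log p(x)$. For smooth, compactly supported $\eta:\mathbb R^k\to[0,1]$, put
$$L_\eta=(1-\eta/2)L,\qquad \mu_\eta=\int L_\eta\,\varphi .$$
Each $L_\eta$ is the likelihood of $x$ under another decoder satisfying (1), obtained by changing the first logit on a compact set. We require the estimator to be unbiased for $\log\mu_\eta$ whenever it is run on $L_\eta$ with the same encoder.

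Fix $\alpha\in(1,2]$. Let $\bar N(x)$ be the expected number of draws when $\eta=0$, and let
$$M(x)=\sup_\eta\,\mathbb E_\eta|T-\log\mu_\eta|^\alpha .$$
The *product* of the model is
$$W=\inf\ \mathbb E_{x\sim p}[\bar N(x)]\,\big(1+\mathbb E_{x\sim p}[M(x)]\big)^{1/(\alpha-1)}, \tag{2}$$
where the infimum is over the choice of one estimator for each $x$.

For $\alpha=2$ this is compute times one plus variance. Independent copies can be averaged, so for every $\alpha$ it is, up to constants, the least number of decoder evaluations giving an unbiased estimate with error of order one.

We use the notation
$$\alpha'=\frac{\alpha}{\alpha-1},\qquad \tau=\frac1{\alpha'},\qquad \kappa=\frac12\log\alpha',$$
$$\psi(\rho)=t-\frac{1-e^{-2t}}2\quad\text{with }t=\max(\rho-\kappa,0).$$
The function $\psi$ is convex, nondecreasing and 1-Lipschitz, and it is positive exactly when $\rho>\kappa$. **For $\alpha=2$, we have $\tau=1/2$ and $\kappa$ is half a bit.** The letter $C$ denotes positive constants that depend only on $\alpha$.

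## 3 The capacity of Gaussian encoders

### 3.1 A lower bound for every estimator

**Theorem 1.** *Consider a model as in Section 2.1 with $W<\infty$, and put*
$$D=\log W+\alpha'\log 6+\frac1{\alpha-1}.$$
*Then $\Sigma_x\succeq\tau\,\mathrm{Id}$ for every $x$, and*
$$D\ \ge\ k\,\psi(I/k), \tag{3}$$
$$D\ \ge\ \tfrac12\,\mathbb E_{x\sim p}\log(1+\ell(x))-H(x|z)-C. \tag{4}$$
*In particular, $I\le k\kappa+\sqrt{kD}+D$.*

The proof is in Appendices A.1 and A.2. Under (1), the posterior retains the tails of the prior. An unbiased estimator has to account for those tails, which prevents the encoder from being narrow. An informative posterior nevertheless occupies a small volume, and (3) is the cost of covering it with a wide Gaussian.

Inequality (4) has a different source. A nearly deterministic decoder gives posteriors with sharp boundaries, which a wide Gaussian cannot reproduce in any dimension.

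### 3.2 Optimizing the product by choice of decoder

We first bound the product by a moment of the weights.

**Proposition 2.** *For any decoder and any positive encoder densities, $W\le CA^{\alpha'}$, where*
$$A=\sum_x\big(\mathbb E_{q_x}w^\alpha\big)^{1/\alpha}.$$

The estimator is derived in Appendix A.3. Its two parameters are tuned to the model, but it remains unbiased for every model under any tuning.

To make $A$ small, we partition the latent space into cones, one for each output. Algorithm 1 does this for a prescribed distribution $\nu$. Here $\sigma$ is the uniform probability measure on the unit sphere, and $C_0\ge2$ is a sufficiently large absolute constant.

> **Algorithm 1: Building a decoder and encoder for $\nu$.**
>
> Let $U$ be the unit sphere. For each $x$ in the support of $\nu$, in order of increasing probability:
>
> 1. Set $\delta_x=\sigma(U)$ and $G_x=C_0\sqrt{1-\log\nu(x)}\,/\,\delta_x$.
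> 2. Set $s_x=\min\{1,(G_x\nu(x))^{2/k}\}$.
> 3. Choose $U_x\subseteq U$ with $\sigma(U_x)=\nu(x)$, and a unit vector $e_x$. If $s_x<1$, require $\langle\theta,e_x\rangle\ge\sqrt{1-s_x}$ for all $\theta\in U_x$.
> 4. Decode $z$ to $x$ when $z/\|z\|\in U_x$, and remove $U_x$ from $U$.
> 5. Set $q_x=\mathcal N\big(\sqrt{k(1-s_x)}\,e_x,\ s_x\,\mathrm{Id}\big)$.

Say that $\nu$ is *realizable at product $W_0$* if there is a sequence of one-hidden-layer tanh decoders, with a fixed encoder, along which $p\to\nu$, $I\to H(\nu)$ and $W\le W_0$.

**Theorem 3.** *Let $k\ge2$, and suppose $\nu(x)\ge e^{-k\rho}$ on the support of $\nu$. The following hold with isotropic Gaussian encoders.*

*(a) If $\rho\le\kappa$, then $\nu$ is realizable at product $C\sqrt{1+H(\nu)}$.*

*(b) For any $\rho$, let $\delta\in(0,1/2]$ and let $x_0$ lie in the support. For some $\delta'\le\delta$, the distribution $(1-\delta')\nu+\delta'\mathbf 1_{x_0}$ is realizable at product*
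$$C\sqrt{1+H(\nu)}\ \exp\Big(k\psi(\rho)+C\sqrt{k\log(1/\delta)}+C\log(1/\delta)\Big).$$

The proof is in Appendices A.4 and A.5. Taking $\nu$ uniform on $\lfloor e^{k\rho}\rfloor$ points and $\delta=1/k$ shows that the exponent in (3) is exact at every fixed rate $\rho$.

#### 3.2.1 Trading moments and capacity

Luo et al. suggest optimizers that tolerate heavy-tailed noise as a way forward. Theorems 1 and 3 quantify what tolerance of heavy tails can buy. If only the moment of order $\alpha$ is needed, the threshold is $\frac12\log_2\frac{\alpha}{\alpha-1}$ bits per dimension. This is one bit at $\alpha=4/3$, and only about 3.3 bits at $\alpha=1.01$.

### 3.3 Leaving the Gaussian family

Both barriers depend on the encoder being a single Gaussian.

**Proposition 4.** *Suppose the encoder may be an equal mixture of a Gaussian and the prior. Then the uniform distribution on any nonempty subset of $\{0,1\}^d$ is realizable at product $C$, with $k=1$.*

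The decoder, given in Appendix A.6, uses very fine intervals, so this is an existence result. It shows that one extra mixture component can achieve what no choice of estimator, covariance or decoder size can.

## 4 Related work

Randomized truncation is a standard route to unbiasedness (Rhee & Glynn, 2015). For log marginal probabilities, Ishikawa & Goda (2021) point out SUMO's difficulty with cost and variance. They obtain a multilevel estimator with both finite, assuming more than two moments of the weights and a logarithmic moment condition. Shi & Cornish (2021) study multilevel gradient estimators, and Deligiannidis et al. (2024) analyze debiasing by couplings with unbounded weights. Our estimator uses the classical Poisson product for an exponential (Wagner, 1987; Beskos et al., 2006).

Chatterjee & Diaconis (2018) relate the sample size of importance sampling to the forward KL divergence. Block & Shetty (2026) characterize partition function estimation through a coverage profile. Our two-point argument in Appendix A.1 is of the same kind as their lower bounds. These results express cost through the discrepancy between a given target and proposal, whereas we minimize over all models with a prescribed marginal.

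The closest antecedent of Theorem 1 is Pitt et al. (2013, Proposition 2). For Gaussian latent variables and subquadratic log-likelihoods, they show that moments of the importance weights constrain the covariance of a Gaussian proposal. Our bound $\Sigma_x\succeq\tau\,\mathrm{Id}$ is that condition, extended from the weights to arbitrary unbiased estimators. They also repair the tails with mixtures, in the tradition of defensive importance sampling (Hesterberg, 1995).

The view of an encoder as a Gaussian channel appears in Yu (2020). Biroli et al. (2026) compare its sphere-packing rate with the information that a factorized decoder needs. In those accounts the encoder variance is free, so there is no fixed capacity per dimension. Mattei & Frellsen (2018) prove expressiveness by partitioning the latent space, without controlling the cost of estimation. Algorithm 1 adapts the greedy form of sphere covering (see Wyner, 1967, for spherical coverings).

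Inequality (4) uses the Gaussian case of Talagrand's convolution conjecture, due to Eldan & Lee (2018) and, in sharp form, Lehec (2016). To our knowledge, the threshold for unbiased estimation, its exact exponent and the square-root law are new.

## 5 The cost of entropy maximization

Consider fitting a target $p^*$ in reverse KL. The construction gives a guarantee for every target.

**Corollary 5.** *Let $\alpha=2$, let $p^*$ be positive on $\{0,1\}^d$, and let $\varepsilon\in(0,1/2]$. If $k\ge2d+2\log_2(1/\varepsilon)$, then some one-hidden-layer tanh decoder and isotropic Gaussian encoder satisfy $D_{\rm KL}(p\|p^*)\le2\varepsilon$ and $W\le C\sqrt d$.*

To see this, let $\nu$ be $p^*$ conditioned on $\{x:p^*(x)\ge\varepsilon2^{-d}\}$. Then $D_{\rm KL}(\nu\|p^*)\le-\log(1-\varepsilon)<2\varepsilon$, and Theorem 3(a) applies.

For targets with isolated modes, the upper and lower bounds meet. Let $p^*\propto e^{R/\lambda}$ for a reward $R$ and temperature $\lambda>0$. Let $S$ be the set of maximizers of $R$, and put $H=\log|S|$. Define $W^*(k)$ as the infimum of $W$ over all models in Section 2.1 with latent dimension $k$ and $D_{\rm KL}(p\|p^*)\le1$.

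**Theorem 6.** *Suppose $|S|\ge2$, no two points of $S$ differ in exactly one bit, and $\lambda$ is small enough that $p^*(S^c)\le e^{-d^2}$. Let $k\ge2$. If $k\ge H/\kappa$, then*
$$C^{-1}\sqrt H\ \le\ W^*(k)\ \le\ C\sqrt H .$$
*For every $k\ge2$,*
$$-C\ \le\ \log W^*(k)-k\psi(H/k)\ \le\ C\sqrt{k\log(2+H)}+C\log(2+H).$$

Taking $S$ to be the strings of even weight gives $H=(d-1)\log2$. Hence both the order $\sqrt d$ and the leading term $2d$ in Corollary 5 are optimal.

## 6 Consequences for combinatorial optimization

Luo et al. use latent variable policies to improve on independent policies for the objective $J(p)=\mathbb E_pR+\lambda H(p)$. Let $J_{\rm ind}$ be the best value achieved by a product distribution. Since
$$J(p)=\mathbb E_z\,J\big(p(\cdot|z)\big)+\lambda I,$$
Theorem 1 limits the improvement.

**Corollary 7.** *For every reward, every $\lambda>0$ and every model as in Theorem 1,*
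$$J(p)-J_{\rm ind}\ \le\ \lambda I\ \le\ \lambda\big(k\kappa+\sqrt{kD}+D\big).$$

Their policies have $k=20$. With $\alpha=2$ and $W\le10^4$, solving (3) gives $I<30$ nats, regardless of the number of variables or the size of the decoder.

The threshold already appears in a simple quadratic pseudo-Boolean problem. Take $d=2n$ and
$$R(x)=-\sum_{i=1}^n(x_i-x_{n+i})^2,\qquad \lambda\le\frac1{d^2+d}. \tag{5}$$
The policy must produce $n$ random bits and a copy of them, and Theorem 6 applies with $H=n\log 2$. For $\alpha=2$, the optimal products are as follows.

| Encoder | Latent dimension | Optimal product |
|---|---|---|
| Gaussian | $2\le k=o(n)$ | $2^{(1+o(1))n}$ |
| Gaussian | $k=n$ | $\exp\big((\tfrac12\log2-\tfrac14+o(1))n\big)$ |
| Gaussian | any $k\ge2n$ | $\Theta(\sqrt n)$ |
| Gaussian mixed with the prior | $k=1$ | $O(1)$ |

Thus one latent coordinate per random bit is exponentially expensive, although it is enough to represent the target.

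Theorem 3 places no bound on network width. Subexponential cost at the threshold is also possible with a small decoder (Appendix A.8).

**Proposition 8.** *For (5), with $\alpha=2$ and $k=2n$, there is a model with a diagonal Gaussian encoder, $D_{\rm KL}(p\|p^*)\le1$ and*
$$\log W=O(n\log\log n/\log n).$$
*Its decoder is piecewise constant and uses $O(n^2)$ real arithmetic operations and comparisons.*

## 7 Conclusion

For Gaussian priors and encoders with subquadratic Bernoulli decoders, unbiased estimation from encoder samples supports exactly half a bit per latent dimension at a subexponential variance-compute product. Below this rate, fitting a low-temperature target with isolated modes costs the square root of its entropy.

The lower bounds do not cover biased estimators, including clipped SUMO, or methods that evaluate the decoder at other points, such as local MCMC. They rest on tails that a short run may never visit. The constructions show that good models exist, but not that training finds them. It remains open whether a polynomial-size decoder with a Gaussian encoder can achieve a polynomial product on (5).

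## A Appendix

### A.1 From estimators to divergences

Fix $x$ and suppress it from the notation.

**Lemma 9.** *Suppose an estimator has $\bar N,M<\infty$, and put $K=6^{\alpha'}\bar N(1+M)^{1/(\alpha-1)}$. Then*
$$\pi(B)^{\alpha'}\le K\,q(B)\quad\text{for every Borel set }B, \tag{6}$$
*and $D_{\rm KL}(\pi\|q)\le\log K+1/(\alpha-1)$.*

*Proof.* Choose a compact set $B_0\subseteq B$ and an open set $B_1\supseteq B$. Choose a perturbation $\eta$ equal to one on $B_0$ and supported in $B_1$. Run the estimator on $L$ and on $L_\eta$ with the same draws and auxiliary randomness, obtaining $T_0$ and $T_\eta$.

The runs agree outside the event $E$ that the first run draws a point of $B_1$. Since $\{N\ge i\}$ is independent of $z_i$,
$$\mathbb P(E)\le\sum_i\mathbb P(N\ge i)\,q(B_1)=\bar Nq(B_1).$$

The two targets differ by $\Delta=-\log(1-\mathbb E_\pi\eta/2)$, which lies in $[\pi(B_0)/2,\,1]$. By the triangle inequality,
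$$\|T_0-T_\eta\|_\alpha\le2M^{1/\alpha}+1\le3(1+M)^{1/\alpha}.$$
Unbiasedness and Hölder's inequality now give
$$\tfrac12\pi(B_0)\le\Delta=\mathbb E[(T_0-T_\eta)\mathbf 1_E]\le3(1+M)^{1/\alpha}\big(\bar Nq(B_1)\big)^{1/\alpha'}.$$
Regularity of $\pi$ and $q$ yields (6).

Apply (6) to $B_y=\{\pi/q>Ke^y\}$. Since $Kq(B_y)\le e^{-y}\pi(B_y)$, we obtain $\pi(B_y)\le e^{-(\alpha-1)y}$. Integrating over $y\ge0$ proves the bound on the divergence. ∎

Averaging over $x$, applying Jensen's inequality, and taking the infimum over estimators gives
$$\mathbb E_{x\sim p}\,D_{\rm KL}(\pi_x\|q_x)\le D. \tag{7}$$

### A.2 Proof of Theorem 1

**The covariance.** Every $p(x)$ is positive, so $W<\infty$ implies (6) for every $x$, with finite $K$. Let $e$ be a unit eigenvector of $\Sigma_x$ with eigenvalue $v$, and let $B$ be the unit ball centered at $te$. By (1), $\log p(x|z)=o(\|z\|^2)$. Thus, as $t\to\infty$,
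$$\log\pi_x(B)=-\frac{t^2}2+o(t^2),\qquad \log q_x(B)=-\frac{t^2}{2v}+o(t^2).$$
Inequality (6) forces $v\ge1/\alpha'=\tau$.

**Proof of (3).** Since $\pi_x\le\varphi/p(x)$, its covariance $V_x$ and differential entropy $h(\pi_x)$ are finite. Put
$$\rho_x=\frac{h(\varphi)-h(\pi_x)}k,\qquad y=\frac{e^{-2\rho_x}}{(\det\Sigma_x)^{1/k}}.$$
Then $\mathbb E\rho_x=I/k$ and $y\le e^{-2\rho_x}/\tau$.

The Gaussian maximizes entropy at a given covariance, so $(\det V_x)^{1/k}\ge e^{-2\rho_x}$. The arithmetic-geometric mean inequality then gives $\operatorname{tr}(\Sigma_x^{-1}V_x)\ge ky$. Consequently,
$$D_{\rm KL}(\pi_x\|q_x)\ge-h(\pi_x)+\tfrac12\log\det(2\pi\Sigma_x)+\tfrac12ky=k\,g(y),$$
where $g(y)=(y-1-\log y)/2$.

The function $g$ is nonnegative and decreases on $(0,1]$, and
$$\psi(\rho)=g\big(\min\{1,e^{-2\rho}/\tau\}\big). \tag{8}$$
Hence $g(y)\ge\psi(\rho_x)$. Convexity of $\psi$ and (7) prove (3).

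For $t\ge0$ we have $e^{-2t}\ge(1-t)/(1+t)$, which gives $\psi(\kappa+t)\ge t^2/(1+t)$. Therefore $t\le\sqrt{\psi(\kappa+t)}+\psi(\kappa+t)$. This proves $I\le k\kappa+\sqrt{kD}+D$.

**Proof of (4).** We use the following theorem of Lehec (2016). If $F$ is smooth, $\int e^F\varphi=1$ and $\nabla^2F\succeq-\beta\,\mathrm{Id}$, then
$$\varphi(F\ge t)\le C_{\rm abs}\max(1,\beta)\,\frac{e^{-t}}{\sqrt t}\qquad(t>0),$$
where $C_{\rm abs}$ is independent of the dimension.

The function $F=\log(q_x/\varphi)$ has Hessian $\mathrm{Id}-\Sigma_x^{-1}$, so the theorem applies with $\beta=\alpha'-1$. Put $\ell=\ell(x)$ and $Y=F-\ell$, and recall that $\pi_x\le e^\ell\varphi$.

Suppose $\ell\ge1$, and let $y_0=-\frac12\log\ell\ge-\ell/2$. For $y\ge y_0$,
$$\pi_x(Y\ge y)\le e^\ell\varphi(F\ge\ell+y)\le Ce^{-y}/\sqrt\ell.$$
Integration gives $\mathbb E_{\pi_x}Y\le y_0+C$. If $\ell<1$, Markov's inequality gives $\pi_x(Y\ge y)\le e^{-y}$, so $\mathbb E_{\pi_x}Y\le1$. In both cases,
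$$\mathbb E_{\pi_x}Y\le C-\tfrac12\log(1+\ell).$$

Finally, $\log(\pi_x/q_x)=\log p(x|z)-Y$. Taking expectations under the model and using (7) proves (4). ∎

### A.3 Derivation of the estimator in Proposition 2

Fix $x$ and parameters $a>0$, $r\ge1$. Write $y=w/a$ for a rescaled weight and $m=\mathbb Ey$.

Draw $t$ from the density $b(t)=(\alpha'+1)(1+t)^{-\alpha'-2}$ on $(0,\infty)$. Put $\Lambda=r(1+t)^{\alpha'}$ and draw $P\sim\mathrm{Poisson}(\Lambda)$. Using independent weights, form
$$\Pi=\prod_{i=1}^P\Big(1-\frac{ty_i}\Lambda\Big),$$
and let $\bar y$ be the average of $\lceil r\rceil$ further rescaled weights. With $\gamma$ denoting Euler's constant, return
$$T=\log a-\gamma-\frac{\bar y\,\Pi\log t}{b(t)}.$$
The expected number of draws is $\lceil r\rceil+(\alpha'+1)r\le Cr$.

**Unbiasedness.** Put $c=t/\Lambda$, which tends to zero as $t\to\infty$. Integrability of $y$ gives
$$\mathbb E|1-cy|=1-cm+2\,\mathbb E(cy-1)_+=1-cm+o(c).$$
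Thus $\mathbb E[|\Pi|\mid t]=\exp\{\Lambda(\mathbb E|1-cy|-1)\}$ decays exponentially in $t$. It is also at most $e^{tm}$ for all $t$, so $T$ is integrable.

We have $\mathbb E[\Pi\mid t]=e^{-tm}$ and $\int_0^\infty me^{-tm}\log t\,dt=-\gamma-\log m$. Hence $\mathbb ET=\log(am)$, as required.

**Moments.** We may assume $A<\infty$. Using the unperturbed model, choose
$$a=p(x),\qquad r=r(x)=\big(\mathbb Ew^\alpha/p(x)^\alpha\big)^{1/(\alpha-1)}.$$
Under every $L_\eta$ we then have $m\in[1/2,1]$ and $\mathbb Ey^\alpha\le r^{\alpha-1}$.

For $u\ge0$ and $\alpha\in(1,2]$ we have $|1-u|^\alpha\le1-\alpha u+2u^\alpha$. Therefore
$$\mathbb E[|\Pi|^\alpha\mid t]\le\exp\big(-\alpha tm+2t^\alpha\Lambda^{1-\alpha}r^{\alpha-1}\big)\le e^{2-t/2}.$$

The von Bahr–Esseen (1965) inequality states that $\mathbb E|\sum_i\xi_i|^\alpha\le2\sum_i\mathbb E|\xi_i|^\alpha$ for independent centered variables. It gives $\mathbb E\bar y^\alpha\le C$. Since $\int_0^\infty|\log t|^\alpha b(t)^{1-\alpha}e^{-t/2}dt$ is finite, we obtain $\mathbb E|T-\log a|^\alpha\le C$, uniformly in $\eta$.

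**Allocation across $x$.** Note that $A=\mathbb E_{x\sim p}\,r(x)^{1/\alpha'}$. Run the estimator only with probability
$$\omega=\min\{1,(A^{\alpha'}/r)^{1/\alpha}\}.$$
Return $\log a+(T-\log a)/\omega$ if it is run, and $\log a$ otherwise. This preserves unbiasedness, and
$$M(x)\le C\omega^{1-\alpha}\le C\big(1+r^{1/\alpha'}/A\big),\qquad \bar N(x)\le C\omega r\le CA^{\alpha'-1}r^{1/\alpha'}.$$
Averaging gives $\mathbb EM\le C$ and $\mathbb E\bar N\le CA^{\alpha'}$. ∎

### A.4 From partitions to networks

**Lemma 10.** *Let $(E_x)$ be a measurable partition of $\mathbb R^k$ with $\varphi(E_x)=\nu(x)$. Suppose $\int\varphi^\alpha q_x^{1-\alpha}<\infty$ for every $x$. Then $\nu$ is realizable at product $CA_0^{\alpha'}$, where*
$$A_0=\sum_x\Big(\int_{E_x}\varphi\,(\varphi/q_x)^{\alpha-1}\Big)^{1/\alpha}.$$

*Proof.* Let $c(z)$ be the label of the cell containing $z$. One-hidden-layer networks with a bounded nonconstant activation are dense in $L^1$ of every finite measure on $\mathbb R^k$ (Hornik, 1991, Theorem 1). Choose tanh networks $f^{(j)}$ within $2^{-j}$ of $j(2c-\mathbf 1)$ in $L^1(\varphi)$.

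The errors are summable, so they tend to zero almost everywhere. Thus $p_j(x|z)\to\mathbf 1_{E_x}(z)$ almost everywhere. Dominated convergence gives $p_j\to\nu$, $H(x|z)\to0$ and $A\to A_0$. Proposition 2 finishes the proof. ∎

The same argument applies to the piecewise constant logits $j(2c-\mathbf 1)$ themselves. The integrability assumption holds for $q_x=\mathcal N(m,v\,\mathrm{Id})$ whenever $v>\tau$. For empty cells we always take $q_x=\varphi$.

### A.5 Proof of Theorem 3

**A cap estimate.** One coordinate of a uniform point on the sphere has density $c_k(1-t^2)^{(k-3)/2}$. Here
$$c_k=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}\ge c\sqrt k$$
for an absolute constant $c>0$. For $0\le t<1$, differentiation shows that
$$-\frac{d}{dt}\,\frac{(1-t^2)^{k/2}}{1+t\sqrt k}\le\sqrt k\,(1-t^2)^{k/2-1}\le\sqrt k\,(1-t^2)^{(k-3)/2}.$$
Integrating gives the standard bound
$$\sigma\{\theta:\langle\theta,e\rangle\ge\sqrt{1-s}\}\ \ge\ \frac{c\,s^{k/2}}{1+\sqrt{k(1-s)}}. \tag{9}$$

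**Algorithm 1 can be carried out.** The number $\delta_x$ is the total $\nu$-mass of $x$ and the later points, so $\delta_x\ge\nu(x)$. Since $\sigma$ has no atoms, step 3 is possible when $s_x=1$.

If $s_x<1$, then $k(1-s_x)\le k\log(1/s_x)\le-2\log\nu(x)$. Take $C_0=\max(2,\sqrt3/c)$. By (9), the cap in step 3 has measure at least $\nu(x)/\delta_x$. For a uniformly random center, its intersection with $U$ therefore has expected measure at least $\nu(x)$. Some center achieves this, and we take a subset of measure exactly $\nu(x)$.

**Summing over the cells.** Along the processing order, $-\log\nu(x)$ is nonincreasing and $1/\delta_x$ is increasing. Also,
$$\sum_x\nu(x)\delta_x^{-1/\alpha'}\le\int_0^1t^{-1/\alpha'}dt=\alpha.$$
Chebyshev's sum inequality and Jensen's inequality give
$$\sum_x\nu(x)G_x^{1/\alpha'}\le C\big(1+H(\nu)\big)^{1/(2\alpha')}. \tag{10}$$

**Weights on a cell.** Let $E_x$ be the cone over $U_x$. Put $s=s_x$, $m=\sqrt{k(1-s)}\,e_x$ and $u=\|z\|-\sqrt k$. On $E_x$,
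$$\|z-m\|^2\le\|z\|^2-2\|z\|\sqrt k(1-s)+k(1-s)=s\|z\|^2+(1-s)u^2.$$
For $q_x=\mathcal N(m,v\,\mathrm{Id})$ with $v\ge s$, put $y=s/v$. Since $s^{k/2}\le G_x\nu(x)$, it follows that on $E_x$,
$$\log\frac{\varphi}{q_x}\le\log(G_x\nu(x))+k\,g(y)-\frac{1-y}2\big(\|z\|^2-k\big)+\frac{(1-s)u^2}{2v}. \tag{11}$$

Under $\varphi$, the radius is independent of the direction. Integrating against its density gives
$$\mathbb E\,e^{u^2/2}=\frac{e^{k/2}\,\Gamma(k)}{k^{k/2}\,2^{k/2-1}\,\Gamma(k/2)}\le C_1 \tag{12}$$
for an absolute constant $C_1$, because the middle expression tends to $\sqrt2$ by Stirling's formula.

**Part (a).** Here $\nu(x)^{2/k}\ge\tau$ and $G_x\ge2$, so $s>\tau$. Take $v=s$. The two middle terms on the right of (11) vanish, and
$$(\alpha-1)\frac{1-s}s\le(\alpha-1)\frac{1-\tau}\tau=1.$$
By (12),
$$\int_{E_x}\varphi\,(\varphi/q_x)^{\alpha-1}\le C_1\,\nu(x)^\alpha G_x^{\alpha-1}.$$
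Now (10) gives $A_0^{\alpha'}\le C\sqrt{1+H(\nu)}$, and Lemma 10 applies.

**Part (b).** Take $v=\max\{s,\tau(1+1/k)\}$. We have $s\ge e^{-2\rho}$, so (8) and the Lipschitz property of $\psi$ give $kg(y)\le k\psi(\rho)+1/2$.

Put $u_0=\sqrt{2\log(C_1/\delta)}$. By (12), the set $\{|u|>u_0\}$ has mass $\delta'\le\delta$. Reassign this whole set to $x_0$, and set $q_{x_0}=\varphi$. The labels now have the distribution stated in (b), and $x_0$ contributes at most one to $A_0$.

On every other cell, $\|z\|^2-k\ge-2u_0\sqrt k$. Thus (11) gives
$$\frac\varphi{q_x}\le G_x\nu(x)\exp\Big(k\psi(\rho)+\frac12+u_0\sqrt k+\frac{u_0^2}{2\tau}\Big).$$
Inequality (10) and Lemma 10 complete the proof. ∎

### A.6 Proof of Proposition 4

Split $\mathbb R$ into $Q$ intervals of prior mass $1/Q$, one for each point of the subset. On the at most two unbounded intervals, take $q_x=\varphi$. Each contributes at most one to $A_0$.

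Let $\Phi$ be the standard normal distribution function. The function $\varphi\circ\Phi^{-1}$ is nonnegative and concave on $[0,1]$. It therefore varies by a factor of at most two on $[(j-1)/Q,\,j/Q]$ for $2\le j\le Q-1$. Hence $\varphi\le2/(Qb)$ on any bounded cell of length $b$.

On such a cell, use the Gaussian component centered at the midpoint with standard deviation $b/2$. The mixture is at least $e^{-1/2}/(b\sqrt{2\pi})$ there, so $\varphi/q_x\le9/Q$. Thus $A_0\le9^{1/\alpha'}+2$. Since $\varphi/q_x\le2$ everywhere, Lemma 10 applies. ∎

### A.7 Proof of Theorem 6

**Lower bounds.** Suppose $D_{\rm KL}(p\|p^*)\le1$, and put $\varepsilon=p(S^c)$. Data processing gives $\varepsilon d^2-\log2\le1$. The assumptions imply $d\ge2$, so $\varepsilon\le2/d^2\le1/2$.

For fixed values of all bits except the $i$th, at most one value of $x_i$ puts $x$ in $S$. Conditional independence therefore gives
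$$\min\{p(x_i=0|z),\,p(x_i=1|z)\}\le p(S^c|z).$$
By concavity and monotonicity of the binary entropy $h_2$ on $[0,1/2]$,
$$H(x|z)\le d\,h_2(2/d^2)\le C.$$

Next, $p^*(x)\le1/|S|$ for all $x$, so
$$\log\frac{p(x)}{p^*(x)}\ge H-\ell(x). \tag{13}$$
Taking expectations gives $H(x)\ge H-1$, and hence $I\ge H-C$. Since $\psi$ is nondecreasing and 1-Lipschitz, (3) yields $\log W\ge k\psi(H/k)-C$.

Under $p$, the negative part of $\log(p/p^*)$ has mean at most $1/e$, so its positive part has mean at most $1+1/e$. By (13) and Markov's inequality, $p(\ell\le H/2)\le3/H$. It follows that
$$\mathbb E\log(1+\ell)\ge(1-3/H)\log(1+H/2)\ge\log(1+H/2)-3/2.$$
Inequality (4) now gives $W\ge\sqrt H/C$, for every $k$.

**Upper bounds.** Apply Theorem 3 with $\nu$ uniform on $S$ and $\rho=H/k$. In part (b), take $\delta=1/(2+2H)$. By convexity, the limiting distribution in either part has divergence from $p^*$ at most
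$$-\log p^*(S)+\delta H\le-\log(1-e^{-4})+\tfrac12<1.$$
Since $p^*$ is positive, $D_{\rm KL}(\cdot\|p^*)$ is continuous, so the approximating networks eventually meet the constraint. The two parts of Theorem 3 give the two upper bounds. ∎

### A.8 Proof of Proposition 8

In step 3 of Algorithm 1, we may shrink the chosen cap until its intersection with $U$ has measure exactly $\nu(x)$. When $s_x=1$, we start from the whole sphere. Each cell is then a cap with the earlier caps removed, so decoding consists of finding the first cap that contains $z/\|z\|$.

Split the $n$ free bits into blocks of length $b=\lceil\log_2n\rceil$, with a possibly shorter last block. Give each block twice as many latent coordinates as bits, and apply Algorithm 1 to the uniform distribution on that block. Output the decoded bits twice. This takes $O(n2^b)=O(n^2)$ operations.

With the product encoder, $A_0$ multiplies across blocks. The proof of Theorem 3(a) gives
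$$A_0^2\le\big(C\sqrt{1+b}\big)^{\lceil n/b\rceil}.$$
Apply Lemma 10 with piecewise constant logits of sufficiently large magnitude. The marginal tends to the uniform distribution on $S$, so the KL constraint holds as in Appendix A.7, and $\log W=O(n\log\log n/\log n)$. ∎
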